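# Time course of re-allocation in sensory bottlenecks under Hebbian learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Efficient coding predicts how a limited number of neurons should be divided among the parts of a sensory sheet. It does not say whether an existing map can reach this allocation by learning, how long that takes, or what the map looks like on the way. We answer these questions for a linear bottleneck trained online by Oja's Hebbian rule. We assume a large sheet of any dimension, a small learning rate, and localized initial receptive fields. Stimuli are localized, carry weak independent noise, and have statistics that vary slowly except at region borders. We prove that the allocation then obeys a deterministic law: at each time it is the endpoint of a path that maximizes captured variance minus an explicit transport cost. The efficient allocation is the long-time limit, and the experience per receptor needed to approach it scales with the width of the sheet. For weak changes in the use of a homogeneous sheet we solve the law explicitly. Re-allocation then spreads from region borders, at a speed set by the slope of the power spectrum at the cutoff of the bottleneck.

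## Introduction

Sensory maps change with experience. Training a fingertip enlarges its cortical representation (Jenkins et al., 1990), and the changes that follow nerve injury unfold over weeks to months (Merzenich et al., 1983). Much larger shifts have been reported after years (Pons et al., 1991), although the capacity of adult maps to reorganize is disputed (Makin and Krakauer, 2023). What determines how far and how fast a map changes?

Edmondson et al. (2022) gave a normative account of where a map should end up. In their model, a bottleneck of $m$ linear neurons retains the $m$ largest eigenvalues of the receptor covariance, and each region receives one neuron for every eigenvalue it contributes. Receptor density, usage and bottleneck width thereby determine which regions expand and which contract. They described plasticity by comparing the optima before and after a change in usage.

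The Hebbian rule of Oja and Karhunen (1985) is the standard mechanism for learning such a code. Its global rate guarantees start from dense random weights (Allen-Zhu and Li, 2017; Huang et al., 2021), as does a recent high-dimensional limit of the averaged dynamics (Martin et al., 2026). With that initialization, every neuron already receives input from every receptor. In a topographic map, neurons have to be redistributed across the sheet. Topographic models have been studied through simulations (Grajski and Merzenich, 1989), neural field calculations (Petersen and Taylor, 1995) and stationary states (Ritter and Schulten, 1986). We know of no rigorous law for time-dependent magnification on a two-dimensional sheet.

Here we prove such a law for Oja's rule, in the limit of a large sheet and a small learning rate, with local and slightly noisy stimuli. The eigenvalue sorting rule of Edmondson et al. appears as its equilibrium.

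## Results

Receptors occupy the periodic lattice $\Lambda=(\mathbb Z/L\mathbb Z)^D$, with $n=L^D$ sites. Distances are Euclidean and counted in receptor spacings, so a densely innervated region appears as a larger part of $\Lambda$ with longer correlations. Site $i$ corresponds to the point $y=i/L$ of the unit torus.

There are $m=\lfloor\beta n\rfloor$ neurons, where $\beta\in(0,1)$ is the bottleneck width. They respond to a stimulus $x$ with $Wx$, and the weights are then updated by

$$W\leftarrow Z\,\big(W+\eta\,(Wx)\,x^T\big).\tag{1}$$

Here $\eta$ is the learning rate. The matrix $Z$ is any invertible recombination of the neurons, such as orthonormalization or whitening, and may change at every step.

Let $P$ be the orthogonal projection onto the row space of $W$. The *allocation* to a region $R$ is $\sum_{i\in R}P_{ii}$. If each receptive field lies inside or outside $R$, this is the number of fields inside. It does not depend on $Z$.

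Time $t$ means the moment after $\lfloor tnL/\eta\rfloor$ stimuli. Time is divided into finitely many fixed epochs. Stimuli are independent, and identically distributed within each epoch. We assume the following, with constants $\gamma>\kappa>0$, $\zeta>0$ and $B\ge1$ independent of $L$.

**(A1) Stimuli are local and noisy.** A stimulus has a random centre $u$, with $\Pr(u=i)\ge1/(Bn)$ for every $i$, and
$$x_i=s_i+\zeta e^{-\kappa|i-u|}\omega_i,\qquad |s_i|\le Be^{-\gamma|i-u|}.\tag{2}$$
The $\omega_i$ are uniform on $[-1,1]$, independent of each other and of $(u,s)$.

**(A2) Statistics vary slowly, apart from borders.** Let $\Sigma=n\,\mathbb E[xx^T]$. For all lags $r\in(-L/2,L/2]^D$ and unit lattice vectors $e$,
$$|\Sigma_{i,i+r}|\le Be^{-\gamma|r|},\qquad\sum_i|\Sigma_{i+e,i+e+r}-\Sigma_{i,i+r}|\le Be^{-\gamma|r|}\,n/L .$$
For each $r$, the function $y\mapsto\Sigma_{\lfloor Ly\rfloor,\lfloor Ly\rfloor+r}$ converges in $L^1$ to a local covariance $c(y,r)$.

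**(A3) Receptors are correlated.** For almost every $y$, $\sum_{r\ne0}|c(y,r)|\ge1/B$.

**(A4) The initial map is local.** The initial $W$ is deterministic and has rank $m$. Its rows are supported within distance $o(L)$ of centres $z_1,\dots,z_m$, and $n^{-1}\sum_a\delta_{z_a/L}$ converges weakly to a density $\rho_0$.

The noise amplitude $\zeta$ may be arbitrarily small. The assumptions allow box-shaped regions with exponential covariances of different gains and decay rates. To realize these away from the borders, take $u$ uniform and $s_i=\pm h(i-u)$. Here $h$ is the convolution square root of the local covariance minus a small multiple of the identity. Choose $\gamma$ and $\kappa$ small enough, and let the noise supply the remaining variance.

### The allocation follows a variational law

Let $dk$ be normalized measure on the frequencies $[-\pi,\pi]^D$. For $|\theta|\le\kappa$ and $\rho\in[0,1]$, define

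$$\lambda_\theta(y,k)=\sum_{r\in\mathbb Z^D}c(y,r)\cosh(\theta\cdot r)\cos(k\cdot r),\tag{3}$$

$$V(y,\rho,\theta)=\max_{|\Omega|=\rho}\int_\Omega\lambda_\theta(y,k)\,dk .\tag{4}$$

Thus $\lambda_0$ is the local power spectrum, and $V(y,\rho,0)$ is the variance that can be captured with $\rho$ neurons per receptor. The dependence on $\theta$ will determine the cost of moving neurons.

A *profile* is a function $\rho$ from the unit torus to $[0,1]$ with integral $\beta$. Write $\langle f,\rho\rangle=\int f\rho$. The earth mover's distance $\|\rho-\rho'\|$ is the supremum of $\langle f,\rho-\rho'\rangle$ over $|\nabla f|\le1$. A *path* is a family of profiles $(\rho_t)$ of finite total variation $\operatorname{len}(\rho)$ in this distance. Paths may jump.

Let $\mathcal K$ be the set of smooth $f$ with $\max|\nabla f|<\kappa$. Using the covariance in force at time $t$, put
$$\mathcal V_t(\rho,f)=\int V(y,\rho(y),\nabla f(y))\,dy,\qquad \mathcal V_t(\rho)=\mathcal V_t(\rho,0).$$
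We omit $t$ within a single epoch. A profile $\rho$ changing at rate $\nu$ earns

$$\mathcal A_t(\rho,\nu)=\inf_{f\in\mathcal K}\big[\mathcal V_t(\rho,f)-\langle f,\nu\rangle\big].\tag{5}$$

This is the captured variance $\mathcal V_t(\rho)$ minus a cost that is convex in $\nu$ and vanishes at $\nu=0$. Its time integral, written so as to allow jumps, is

$$\mathcal J(\rho)=\inf\sum_j\Big[\int_{t_{j-1}}^{t_j}\mathcal V_t(\rho_t,f_j)\,dt-\langle f_j,\rho_{t_j}-\rho_{t_{j-1}}\rangle\Big].\tag{6}$$

The infimum is over finite partitions of the time interval and all $f_j\in\mathcal K$.

**Theorem 1** *Assume (A1)–(A4). Let $L\to\infty$ and $\eta\to0$, with $\log(1/\eta)=o(L)$. For every $\tau>0$, $\mathcal J$ attains its maximum over paths on $[0,\tau]$ starting at $\rho_0$, and all maximizers end at the same profile $\sigma_\tau$. For every continuous $g$,*

$$\frac1n\sum_i g(i/L)\,(P_\tau)_{ii}\longrightarrow\langle g,\sigma_\tau\rangle\quad\text{in probability}.\tag{7}$$

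*Moreover, $\int_0^\tau|n^{-1}\operatorname{tr}(P_t\Sigma_t)-\mathcal V_t(\sigma_t)|\,dt\to0$ in probability.*

The last statement says that, on this time scale, the code is as good as its current allocation permits. Only the endpoint of the optimal path is observed. The allocation at an earlier time solves its own problem with a shorter horizon.

The learning rate may tend to zero arbitrarily slowly, but the stimuli cannot be replaced by their average. For example, take $D=2$, $\beta=1/2$ and $\lambda_0=5+2\cos k_1+2\cos k_2$. Start with one neuron on each receptor of every second column. The averaged dynamics $W\mapsto We^{t\Sigma}$ keeps exactly $L/2$ dimensions at each frequency $k_2$. It therefore never captures more than $\int_{|k_1|<\pi/2}\lambda_0\,dk+o(1)$ per receptor. By Theorem 1, the online rule attains the strictly larger value $V(1/2,0)$.

### Efficient allocations are reached slowly

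Suppose the last epoch starts at $\tau_0$ and continues indefinitely. Sorting its local eigenvalues gives the profile

$$\rho^*(y)=\big|\{k:\lambda_0(y,k)>\mu^*\}\big|,\tag{8}$$

where $\mu^*$ is chosen so that $\int\rho^*=\beta$. This is the sorting rule of Edmondson et al., applied to the local spectra.

**Theorem 2** *Under the assumptions of Theorem 1:*

*(a) $\|\sigma_\tau-\rho_0\|\le\tau\beta\kappa^{-1}\sup\lambda_\theta$, with the supremum over all epochs and arguments.*

*(b) For $\tau>\tau_0$,*
$$0\le\mathcal V(\rho^*)-\mathcal V(\sigma_\tau)\le\frac{\kappa\beta\sqrt D}{2(\tau-\tau_0)},$$
*and $\sigma_\tau\to\rho^*$ in $L^1$ as $\tau\to\infty$.*

When $\rho_0\ne\rho^*$, of order $L/\eta$ stimuli per receptor are therefore both necessary and sufficient to come within a small fixed distance of the efficient allocation.

### Bottleneck width sets the speed of re-allocation

Let $\rho_0\equiv\beta$. Suppose the covariance is $c(r)$ until time $\tau_0$ and $(1+\varepsilon b(y))c(r)$ afterwards, where $b$ is bounded with mean zero. Let $\mu$ be the cutoff at which $|\{\lambda_0>\mu\}|=\beta$ for the spectrum of $c$. Assume $\nabla\lambda_0\neq0$ on the surface $\{\lambda_0=\mu\}$, and define

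$$\chi=\int_{\lambda_0=\mu}\frac{dA}{(2\pi)^D|\nabla\lambda_0|},\qquad M=\int_{\lambda_0=\mu}\frac{\nabla\lambda_0\nabla\lambda_0^T\,dA}{(2\pi)^D|\nabla\lambda_0|},\qquad v(q)=\sqrt{q^TMq/\chi}.\tag{9}$$

**Theorem 3** *In this setting, suppose $M$ is positive definite and $\tau>\tau_0$. As $\varepsilon\downarrow0$ with $\kappa$ fixed, $(\sigma_\tau-\beta)/\varepsilon$ converges, against smooth test functions, to the function with Fourier coefficients*

$$\chi\mu\,\hat b(q)\left[1-\frac{\cosh(v(q)\tau_0)}{\cosh(v(q)\tau)}\right],\qquad q\in2\pi\mathbb Z^D.\tag{10}$$

The noise parameters do not appear. For a long-established map, let $\tau_0\to\infty$ with $\Delta=\tau-\tau_0$ fixed. The bracket becomes $1-e^{-v(q)\Delta}$, so each spatial pattern adapts in a time proportional to its wavelength.

For two equal regions, take $b=\operatorname{sign}\sin2\pi y_1$ and write $v=v(e_1)$. Summing the Fourier series, the fraction of the eventual change completed at $y$ is

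$$\frac2\pi\arctan\frac{\sinh(2\pi v\Delta)}{|\sin2\pi y_1|}.\tag{11}$$

Re-allocation starts at the borders, and its half-way line initially moves at speed $v$.

For $D=1$ and $c(r)=e^{-\gamma_0|r|}$, this speed is
$$v=\frac{\sinh\gamma_0\,\sin\pi\beta}{(\cosh\gamma_0-\cos\pi\beta)^2}.$$
When $\gamma_0\ll\pi\beta\ll1$, it is approximately $4\gamma_0/(\pi\beta)^3$. In this range, halving the bottleneck makes re-allocation about eight times faster at the same learning rate.

## Discussion

Under our assumptions, the whole time course of magnification is fixed by the initial profile, the local power spectra and the range of the noise. The height of the spectrum decides where neurons should go. For weak changes, its slope at the cutoff decides how quickly they get there.

### Comparison with previous approaches

Theorem 1 requires no eigenvalue gap and no initial overlap with the optimal subspace, and it resolves learning in space. The earlier guarantees for Oja's rule are complementary, since they give finite-sample rates for general covariances from random weights.

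Mathematically, Theorem 1 is a limit shape theorem. The model for such results is the variational principle for domino tilings (Cohn et al., 2001), whose surface tension is dual to a Ronkin function (Kenyon et al., 2006). The function $H$ in Appendix 1 is a continuous-time Ronkin function, and the cost in (5) resembles the dynamic form of optimal transport (Benamou and Brenier, 2000).

The averaged Oja dynamics is the imaginary-time evolution of free fermions. Limit shapes for this evolution have been computed in one space dimension (Allegra et al., 2016), including examples with negative weights (Bocini and Stéphan, 2021). Higher-dimensional variational principles are known for dimer models with positive weights (Chandgotia et al., 2023; Kenyon and Wolfram, 2025). Our sums have terms of both signs, and the main work is to show that noise prevents their cancellation. Wang et al. (2024) proposed a similar role for weak randomness in the spectra of non-Hermitian lattices.

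### Implications for plasticity

Edmondson et al. found that narrow bottlenecks should change more. Theorem 3 gives a regime in which they also change faster. It predicts that a small territory adapts before a large one, and a border before an interior. A map observed for a limited time can therefore be plastic locally and nearly stable over long distances, although the same synaptic rule operates everywhere.

### Limitations and future work

Our neurons are linear and their lateral interactions are unrestricted. We track the allocation and do not show that individual receptive fields remain compact. Dense latent connections, or noise added directly to all synapses, are outside the model. The proof also uses noise whose range exceeds that of the signal, so strictly bounded contacts remain to be treated. Finally, the results are asymptotic and have not been fitted to data.

## Methods

We follow the volume spanned by the receptive fields and show that its growth rate determines the allocation. This section reduces Theorem 1 to two bounds, which are proved in Appendices 1–5. Appendix 6 proves Theorems 2 and 3. The letter $C$ denotes constants independent of $L$ and $\eta$. For matrices, $\|\cdot\|_1$ is the trace norm.

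### Receptive fields as a wedge product

Since $Z$ does not affect the row space, set $Z=I$. Let $\psi_t\in\wedge^m\mathbb R^\Lambda$ be the wedge product of the rows of $W$, scaled so that $\|\psi_0\|=1$.

A *configuration* is an $m$-element set $S\subset\Lambda$. The coordinate $\psi(S)$ along the basis vector $e_S$ is the corresponding minor of $W$. The Cauchy–Binet formula gives

$$P_{ii}=\sum_{S\ni i}\psi(S)^2/\|\psi\|^2.\tag{12}$$

Let $\rho^S$ put mass $\beta/m$ at each point $i/L$ with $i\in S$. Let $d(S,S')$ be the least total length of a matching between two configurations. For a function $\phi$ on $\Lambda$, write $\phi(S)=\sum_{i\in S}\phi_i$. By Kantorovich duality, $d(S,S')$ is the maximum of $\phi(S)-\phi(S')$ over 1-Lipschitz $\phi$.

A nonzero minor matches the rows of $W$ to sites in their supports. By (A4), $\rho^S\to\rho_0$ uniformly over all $S$ with $\psi_0(S)\ne0$.

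For a matrix $X$, let $\widehat X$ act on a wedge product by applying $X$ to each factor in turn and summing. Then $\|\widehat X\|\le\|X\|_1$. If $X$ has rank one, applying $I+X$ to all factors gives $I+\widehat X$. Each stimulus therefore multiplies $\psi$ by $I+\eta\widehat{xx^T}$.

If $\Psi$ is a wedge product with projection $P$, then $\langle\Psi,\widehat X\Psi\rangle=\operatorname{tr}(PX)\|\Psi\|^2$. Hence, for $\|X\|_1\le C$,

$$\log\|(I+\eta\widehat X)\Psi\|=\log\|\Psi\|+\eta\operatorname{tr}(PX)+O(\eta^2).\tag{13}$$

### From volume growth to allocation

Let $F(\tau)$ be the supremum of $\mathcal J$ over paths on $[0,\tau]$ from $\rho_0$. Realize all sizes $L$ on one probability space.

**Proposition A** *Almost surely the following holds. Suppose that, along a subsequence, configurations $S^L$ satisfy $\liminf(nL)^{-1}\log|\psi_\tau(S^L)|\ge F_0>-\infty$. Then, along a further subsequence, $\rho^{S^L}$ converges to the endpoint of a path from $\rho_0$ with $\mathcal J\ge F_0$.*

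**Proposition B** *For every $\epsilon>0$, $(nL)^{-1}\log\|\psi_\tau\|\ge F(\tau)-\epsilon$ with probability tending to one.*

**Proof of Theorem 1:** By Proposition B, every subsequence has a further one along which $\liminf(nL)^{-1}\log\|\psi_\tau\|\ge F(\tau)$ almost surely.

Call $S$ heavy if $\psi_\tau(S)^2\ge4^{-n}\|\psi_\tau\|^2$. The other configurations have total weight at most $2^{-n}$ in (12). Proposition A, applied to heavy configurations, shows that a maximizer exists and that every limit point of their measures $\rho^S$ is the endpoint of a maximizer. That endpoint is unique by Lemma 2. This proves (7). It also shows that $(nL)^{-1}\log\|\psi_\tau\|\to F(\tau)$ in probability.

Put $p_L(t)=n^{-1}\operatorname{tr}(P_t\Sigma_t)$, which is bounded. Summing (13) and applying Azuma's inequality gives $\int_0^\tau p_L\,dt\to F(\tau)$ in probability.

For smooth $\mu$, viewed as a diagonal matrix, $\operatorname{tr}P\Sigma\le\operatorname{tr}(\Sigma-\mu)_++\operatorname{tr}P\mu$. Lemma 3(a), (7) and (14) therefore give $(p_L(t)-\mathcal V_t(\sigma_t))_+\to0$ in probability for each $t$.

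By Lemma 2, $F$ is Lipschitz. Extending an optimal path by a constant one shows that $F'(t)\ge\mathcal V_t(\sigma_t)$ almost everywhere. Thus both $\mathbb E\int(p_L-F')_+$ and $\mathbb E\int(p_L-F')$ tend to zero. It follows that $p_L\to F'$ in $L^1$ and that $F'(t)=\mathcal V_t(\sigma_t)$ almost everywhere. ∎

## References

Agmon S, Nirenberg L. 1967. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Communications on Pure and Applied Mathematics* **20**:207–229.

Allegra N, Dubail J, Stéphan JM, Viti J. 2016. Inhomogeneous field theory inside the arctic circle. *Journal of Statistical Mechanics*. arXiv:1512.02872.

Allen-Zhu Z, Li Y. 2017. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *Proceedings of FOCS*.

Benamou JD, Brenier Y. 2000. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik* **84**:375–393.

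Bocini S, Stéphan JM. 2021. Non-probabilistic fermionic limit shapes. *Journal of Statistical Mechanics*. arXiv:2007.06621.

Carbery A, Wright J. 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* **8**:233–248.

Chandgotia N, Sheffield S, Wolfram C. 2023. Large deviations for the 3D dimer model. arXiv:2304.08468.

Cohn H, Kenyon R, Propp J. 2001. A variational principle for domino tilings. *Journal of the American Mathematical Society* **14**:297–346.

Combes JM, Thomas L. 1973. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* **34**:251–270.

Edmondson LR, Jiménez Rodríguez A, Saal HP. 2022. Expansion and contraction of resource allocation in sensory bottlenecks. *eLife* **11**:e70777.

Grajski KA, Merzenich MM. 1989. Neural network simulation of somatosensory representational plasticity. *Advances in Neural Information Processing Systems* **2**:52–59.

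Huang D, Niles-Weed J, Ward R. 2021. Streaming k-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. arXiv:2102.03646.

Jenkins WM, Merzenich MM, Ochs MT, Allard T, Guíc-Robles E. 1990. Functional reorganization of primary somatosensory cortex in adult owl monkeys after behaviorally controlled tactile stimulation. *Journal of Neurophysiology* **63**:82–104.

Kac M, Murdock WL, Szegő G. 1953. On the eigen-values of certain Hermitian forms. *Journal of Rational Mechanics and Analysis* **2**:767–800.

Kenyon R, Okounkov A, Sheffield S. 2006. Dimers and amoebae. *Annals of Mathematics* **163**:1019–1056.

Kenyon R, Wolfram C. 2025. The multinomial dimer model. arXiv:2506.12171.

Makin TR, Krakauer JW. 2023. Against cortical reorganisation. *eLife* **12**:e84716.

Martin S, Biroli G, Bach F. 2026. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.

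Merzenich MM, Kaas JH, Wall JT, Sur M, Nelson RJ, Felleman DJ. 1983. Progression of change following median nerve section in the cortical representation of the hand in areas 3b and 1 in adult owl and squirrel monkeys. *Neuroscience* **10**:639–665.

Oja E, Karhunen J. 1985. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *Journal of Mathematical Analysis and Applications* **106**:69–84.

Petersen RS, Taylor JG. 1995. Reorganisation of somatosensory cortex after tactile training. *Advances in Neural Information Processing Systems* **8**:82–88.

Pons TP, Garraghty PE, Ommaya AK, Kaas JH, Taub E, Mishkin M. 1991. Massive cortical reorganization after sensory deafferentation in adult macaques. *Science* **252**:1857–1860.

Ritter H, Schulten K. 1986. On the stationary state of Kohonen's self-organizing sensory mapping. *Biological Cybernetics* **54**:99–106.

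Wang HY, Song F, Wang Z. 2024. Amoeba formulation of non-Bloch band theory in arbitrary dimensions. *Physical Review X* **14**:021011.

## Appendix 1

### Properties of the variational problem

Define
$$H(y,\mu,\theta)=\int(\lambda_\theta(y,k)-\mu)_+\,dk,\qquad\mathcal H(\mu,f)=\int H(y,\mu(y),\nabla f(y))\,dy.$$

**Lemma 1** *The following hold for $|\theta|\le\kappa$, uniformly in $y$.*

*(a) $V=\min_\mu(H+\mu\rho)$, with a minimizer $|\mu|\le C$. Also $0\le V\le C$, and $V$ is Lipschitz in $\rho$.*

*(b) $\nabla_\theta H$ exists and is uniformly continuous in $\theta$, uniformly in $\mu$. The function $V$ is uniformly strictly concave in $\rho$.*

*(c) $V$ is convex and even in $\theta$, and hence smallest at $\theta=0$.*

**Proof:** $V$ is the integral over $[0,\rho]$ of the decreasing rearrangement of $\lambda_\theta$, a bounded function with mean $c(y,0)\ge0$. This gives (a).

The even sequences with $|c(r)|\le Be^{-\gamma|r|}$ that satisfy (A3) form a compact set. For each of them, $\lambda_\theta$ is analytic and nonconstant in $k$, so its level sets are null. Hence $\nabla_\theta H=\int_{\lambda_\theta>\mu}\nabla_\theta\lambda_\theta\,dk$ is jointly continuous in $(c,\mu,\theta)$, and the rearrangement is strictly decreasing. Compactness gives the uniformity in (b).

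For (c), consider the function of complex variables
$$(w,z)\mapsto\int\Big(\operatorname{Re}\sum_rc(r)e^{ir\cdot(z+k)}-\operatorname{Re}w\Big)_+dk .$$
It is plurisubharmonic and equals $H(\operatorname{Re}w,\operatorname{Im}z)$. Since it does not depend on $\operatorname{Im}w$ or $\operatorname{Re}z$, $H$ is jointly convex in $(\mu,\theta)$. Minimizing over $\mu$ preserves convexity. Evenness is clear from (3). ∎

Approximating the minimizing threshold in $L^1$ gives

$$\mathcal V(\rho,f)=\inf_{\mu\text{ smooth},\ |\mu|\le C}\big[\mathcal H(\mu,f)+\langle\mu,\rho\rangle\big].\tag{14}$$

In particular, $\mathcal V$ is weakly upper semicontinuous in $\rho$.

**Lemma 2** *$\mathcal J$ is concave, and additive over adjacent time intervals. On an interval of duration $h$,*

$$\int\mathcal V_t(\rho_t)\,dt-\kappa\operatorname{len}(\rho)\ \le\ \mathcal J(\rho)\ \le\ \min\Big\{\int\mathcal V_t(\rho_t)\,dt,\ \ h\beta\sup\lambda_\theta-\kappa\operatorname{len}(\rho)\Big\}.\tag{15}$$

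*Maximizers on $[0,\tau]$ from $\rho_0$ are continuous at $\tau$ and share their endpoint.*

**Proof:** Refining a partition while repeating the $f_j$ leaves the sum in (6) unchanged, which gives additivity. The lower bound follows from Lemma 1(c). The upper bounds follow by taking $f_j=0$, or by choosing $f_j$ nearly optimal for each increment.

Every sum in (6) is concave in the path. If two paths differ on a set of times of positive measure, Lemma 1(b) gives their midpoint a positive gain that is independent of the partition and the $f_j$. Maximizers therefore agree at almost all times, and have the same left limit at $\tau$.

Finally, replace $\rho_\tau$ by $\rho_{\tau-}$ and apply (15) on $[\tau-h,\tau]$ with $h\to0$. The replacement increases $\mathcal J$ by at least $\kappa\|\rho_\tau-\rho_{\tau-}\|$. A maximizer thus has no final jump. ∎

## Appendix 2

### Counting local eigenvalues

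Following Combes and Thomas (1973), we conjugate by exponential weights. For $\phi$ on $\Lambda$, let $A^\phi=e^\phi\Sigma e^{-\phi}$ and let $K^\phi$ be its symmetric part:
$$K^\phi_{ij}=\Sigma_{ij}\cosh(\phi_i-\phi_j).$$
A function $f$ on the unit torus is used with $\phi_i=Lf(i/L)$. We then write $A^f$, $K^f$ and $f[S]=\phi(S)$. Thresholds are not rescaled: $\mu_i=\mu(i/L)$.

Divide $\Lambda$ into boxes $Q$ with sides between $\ell$ and $2\ell$, where $\ell$ is fixed. Parts (a) and (b) below are a version of the classical counting argument of Kac et al. (1953).

**Lemma 3** *(a) Fix a smooth $\mu$ and a sequence $\epsilon_L\to0$. Uniformly over $f$ with $|\nabla f|\le\kappa$ and $|\nabla^2f|\le\epsilon_LL$,*
$$n^{-1}\operatorname{tr}(K^f-\mu)_+=\mathcal H(\mu,f)+o(1).$$

*(b) Fix $f\in\mathcal K$. Given integers $0\le m_Q\le|Q|$, let $\varrho=m_Q/|Q|$ on $Q/L$. There is a projection $P=\bigoplus_Q P_Q$ with $\operatorname{rank}P_Q=m_Q$ such that, uniformly in the $m_Q$,*
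$$n^{-1}\operatorname{tr}PK^f\ge\mathcal V(\varrho,f)-C/\ell-o(1).$$

*(c) For fixed $f\in\mathcal K$, $\|[K^f,A^f]\|_1=O(n/L)$.*

**Proof:** The trace norm is at most the sum of the absolute entries. Both $\operatorname{tr}X_+$ and the sum of a given number of leading eigenvalues are 1-Lipschitz in this norm.

Entries at lag $r$ are at most $Be^{-(\gamma-\kappa)|r|}$, so deleting those between different boxes costs $Cn/\ell$. Within $Q$, choose $y$ uniformly in $Q/L$. Replace the entries by $c(y,r)\cosh(\nabla f(y)\cdot r)$ and the threshold by $\mu(y)$. By (A2), the expected total cost is $o(n)$.

Making every box periodic costs another $Cn/\ell$. The eigenvalues in $Q$ are now the values of $\lambda_{\nabla f(y)}(y,\cdot)$ on a grid of mesh $O(1/\ell)$. This function is uniformly Lipschitz in $k$, so the sums equal the corresponding integrals up to $C|Q|/\ell$. Averaging over $y$ gives (b), with $P_Q$ the projection onto the leading $m_Q$ eigenvectors of $K^f$ restricted to $Q$. Letting $\ell\to\infty$ after $L$ gives (a).

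For (c), write each of $A^f$ and $K^f$ as $\sum_ra_rU^r$, where $a_r$ is diagonal and $U^r$ is a shift. By (A2),
$$\operatorname{TV}(a_r):=\max_e\sum_i|a_r(i+e)-a_r(i)|\le C(1+|r|)e^{-(\gamma-\kappa)|r|}n/L.$$
For diagonal $a$ and $a'$,
$$\|[aU^r,a'U^{r'}]\|_1\le C|r|\,\|a\|_\infty\operatorname{TV}(a')+C|r'|\,\|a'\|_\infty\operatorname{TV}(a).$$
Summing over $r$ and $r'$ proves (c). ∎

## Appendix 3

### Growth over a short block

The hypotheses on $\eta$ allow a choice of $T\to\infty$ with

$$\log(1/\eta)\ll T\ll\min(1/\eta,L).\tag{16}$$

A *block* is a run of $T_bn/\eta$ stimuli within one epoch, where $T\le T_b\le2T$. Let $\Gamma_b$ be its action on wedge products, and put
$$\alpha_b(S,S')=\log|\langle e_{S'},\Gamma_be_S\rangle|.$$

**Lemma 4** *Fix $\epsilon>0$, $\kappa'<\kappa$, a smooth $\mu$ and $f\in\mathcal K$. For large $L$, each of the following has probability at least $1-e^{-n}$.*

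*(a) For all $S,S'$ and all $\kappa'$-Lipschitz $\phi$ on $\Lambda$,*
$$\alpha_b(S,S')+\phi(S')-\phi(S)\le T_b\big[\operatorname{tr}(K^\phi-\mu)_++\mu(S)+\epsilon n\big].$$

*(b) For a given deterministic unit wedge product $\Psi$ with projection $P$, and $\phi_i=Lf(i/L)$,*
$$\log\|e^{\hat\phi}\Gamma_be^{-\hat\phi}\Psi\|\ge T_b\big[\operatorname{tr}PK^f-\epsilon n\big].$$

**Proof:** (a) Fix $S$ and $\phi$, and put $\Phi_j=\phi+(T_b-j\eta/n)\mu$. Its Lipschitz constant is at most $\kappa'+O(T/L)$. By (2), $X=e^{\Phi_j}xx^Te^{-\Phi_j}$ has bounded trace norm.

Evolve $e_S$ through $j$ stimuli and multiply by $e^{\hat\Phi_j}$ to obtain $\Psi_j$, with projection $P_j$. Then
$$\Psi_{j+1}=e^{-\eta\hat\mu/n}(I+\eta\widehat X)\Psi_j.$$
By (13), the increments of $\log\|\Psi_j\|$ are $O(\eta)$, with conditional mean
$$\frac\eta n\operatorname{tr}P_j(K^{\Phi_j}-\mu)+O(\eta^2)\le\frac\eta n\big[\operatorname{tr}(K^\phi-\mu)_++o(n)\big].$$
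The initial value is $\phi(S)+T_b\mu(S)$. The final value is at least $\alpha_b(S,S')+\phi(S')$ for every $S'$.

By Azuma's inequality, the claim with $\epsilon/2$ fails for this $S$ and $\phi$ with probability at most $\exp(-\epsilon^2Tn/(C\eta))$. Modulo constants, the admissible $\phi$ have a $\delta$-net of size $(C/\delta)^n$ in the supremum norm. Changing $\phi$ by $\delta$ changes either side by at most $C\delta Tn$. A union bound over $S$ and the net, with $\delta$ a small multiple of $\epsilon$, proves (a).

(b) We show that the growth rate can hardly decrease, in the manner of logarithmic convexity estimates (Agmon and Nirenberg, 1967). Write $K=K^f$ and $A=A^f$. The weighted evolution applies $I+\eta X$, where $X=e^\phi xx^Te^{-\phi}$ has rank one and mean $A/n$.

One step changes the current projection $P$ by
$$\eta\big[(I-P)XP+PX^T(I-P)\big],$$
plus a remainder of bounded rank and norm $O(\eta^2)$. The increments of $\operatorname{tr}PK$ are therefore $O(\eta)$. Since $A-K$ is antisymmetric, their conditional mean is
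$$\frac{2\eta}n\operatorname{tr}PK(I-P)A+O(\eta^2)=\frac\eta n\Big(2\|(I-P)KP\|_F^2+\operatorname{tr}P[K,A]\Big)+O(\eta^2).$$

By Lemma 3(c) and (16), the total negative drift over the block is at most $CTn(L^{-1}+\eta)=o(n)$. By the maximal form of Azuma's inequality, $\operatorname{tr}PK$ never falls $\epsilon n/2$ below its initial value, except with probability $\exp(-\epsilon^2n/(CT\eta))$. Summing (13) and applying Azuma's inequality again proves (b). ∎

## Appendix 4

### Noise prevents cancellation

A *window* is a run of $2\lceil4Bn\rceil$ stimuli within one epoch. The next lemma lets us select a single term from a product of blocks, and move neurons between blocks at cost $\kappa$ per unit distance.

**Lemma 5** *Divide the stimuli up to time $\tau$ into $N=O(L/T)$ pairs, each a window followed by a block. Let $S_0'$ and $S_b,S_b'$ $(1\le b\le N)$ be configurations depending only on the stimuli in the blocks. With probability tending to one,*
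$$\log\|\psi_\tau\|\ge\log|\psi_0(S_0')|+\sum_{b=1}^N\big[\alpha_b(S_b,S_b')-\kappa\,d(S_{b-1}',S_b)\big]-o(nL).$$

**Proof:** *Assigning stimuli to sites.* In each half-window, we assign a different stimulus to every site. Order $\Lambda$ along a nearest-neighbour path and halve this path repeatedly. Working from the shortest intervals to the longest, match as many remaining sites as possible to remaining stimuli centred in the same interval.

Sites remain unmatched after an interval $I$ only if it contains fewer than $|I|$ centres. The expected number is at least $4|I|$, so this has probability at most $e^{-|I|}$. A site matched in the parent of $I$ is within $2|I|+1$ of its stimulus, and all sites are matched at the top level. The expected total distance is thus $O(n)$ per half-window. The total $\mathcal D$ over all windows is $o(nL)$ in probability.

*Extracting operators.* Condition on everything except the vectors $\omega$ in the windows. For one such stimulus, put $w_i=\zeta e^{-\kappa|i-u|}$. For a symmetric matrix $Y$, define
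$$h_Y=9\sum_{i<j}\frac{Y_{ij}}{w_iw_j}\omega_i\omega_j+\frac{45}4\sum_i\frac{Y_{ii}}{w_i^2}\Big(\omega_i^2-\frac13\Big).$$
This polynomial is orthogonal to those of degree at most one, and $\mathbb E[h_Yxx^T]=Y$. Multiplying $I+\eta\widehat{xx^T}$ by a weight $h$ and averaging therefore produces any of three operators.

- **Move.** Take $h=h_Y$ with $\eta Y=e_ie_j^T+e_je_i^T$, $i\neq j$. The operator sends $e_S$ to $\pm e_{S\triangle\{i,j\}}$ if $S$ contains exactly one of $i,j$, and to zero otherwise. Here $\|h\|_2\le C\eta^{-1}e^{\kappa|i-j|+2\kappa|i-u|}$.
- **Test.** Take $h=h_Y$ with $\eta Y=e_ie_i^T$. The operator keeps only configurations containing $i$. Here $\|h\|_2\le C\eta^{-1}e^{2\kappa|i-u|}$.
- **Wait.** Take $h=1-h_{ss^T}$. The operator multiplies $e_S$ by $1+\frac\eta3\sum_{i\in S}w_i^2\ge1$. Here $\|h\|_2\le C$, because $\gamma>\kappa$.

For window $b$, choose an optimal matching from $S'_{b-1}$ to $S_b$ that fixes their common elements. In the first half, perform each move $i\to j$ with the stimulus assigned to $i$. In the second half, test each $i\in S_b$ with its assigned stimulus. All other stimuli wait. The resulting operator is $e_{S_b}e_{S'_{b-1}}^T$ times a number of modulus at least one.

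Let $p=\psi_\tau(S_N')$, and let $h$ be the product of all the weights. By independence,
$$\log|\mathbb E[ph]|\ge\log|\psi_0(S_0')|+\sum_b\alpha_b(S_b,S_b'),$$
$$\log\|h\|_2\le\kappa\sum_bd(S'_{b-1},S_b)+2\kappa\mathcal D+CNn\log(1/\eta).$$
The last term is $o(nL)$ by (16). The Cauchy–Schwarz inequality now gives the required bound for $\log\|p\|_2$.

*From the second moment to a typical value.* We use the inequality of Carbery and Wright (2001). For a nonzero, nonnegative polynomial $Q$ of degree at most four on a cube of any dimension, it states that
$$\Pr(Q\le\delta\,\mathbb EQ)\le C\delta^{1/4},$$
with an absolute constant $C$.

We may assume $\|p\|_2>0$. Reveal the $N'=O(Nn)$ vectors $\omega$ one at a time, and let $Q_j$ be the conditional mean of $p^2$ after $j$ steps. Since $p$ is at most quadratic in each vector, the inequality bounds the conditional mean of $(Q_{j-1}/Q_j)^{1/8}$ by a constant. Hence
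$$\mathbb E\big(\|p\|_2^2/p^2\big)^{1/8}\le C^{N'}.$$
By Markov's inequality, $\log|p|\ge\log\|p\|_2-CN'$ with probability tending to one. Finally, $N'=o(nL)$ and $\|\psi_\tau\|\ge|p|$. ∎

## Appendix 5

### The upper bound

**Proof of Proposition A:** Divide $[0,\tau]$ into $N=O(L/T)$ blocks, without windows. By the Borel–Cantelli lemma, Lemma 4(a) almost surely holds in all blocks for large $L$. We require this for every rational $\epsilon$ and $\kappa'$, and every $\mu$ in a countable dense family containing zero.

Expand $\psi_\tau(S^L)$ over the configurations at the block boundaries. There are at most $2^{nN}=e^{o(nL)}$ terms. Some sequence $S_0,\dots,S_N=S^L$ with $\psi_0(S_0)\ne0$ therefore satisfies

$$\sum_b\alpha_b(S_{b-1},S_b)\ge nL(F_0-o(1)).\tag{17}$$

Lemma 4(a), with $\mu=0$ and a fixed $\kappa'>0$, gives $\alpha_b\le CTn-\kappa'd(S_{b-1},S_b)$. Hence $\sum_bd(S_{b-1},S_b)=O(nL)$.

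Let $\rho^L_t=\rho^{S_b}$, where $b$ is the last block completed by time $t$. These paths have uniformly bounded variation in the compact space of measures of mass $\beta$. By Helly's theorem, a subsequence converges at every time to a path $\rho$. Its values are profiles, since each site is occupied at most once, and it starts at $\rho_0$.

Fix a partition containing the changes of epoch, functions $f_j\in\mathcal K$, and thresholds $\mu_j$ from the countable family. Apply Lemma 4(a) with $f_j,\mu_j$ to the blocks ending in $(t_{j-1},t_j]$. The terms $f_j[S_b]-f_j[S_{b-1}]$ telescope. Lemma 3(a) and (17) give
$$F_0\le\sum_j\Big[\int_{t_{j-1}}^{t_j}\big(\mathcal H_t(\mu_j,f_j)+\langle\mu_j,\rho_t\rangle\big)dt-\langle f_j,\rho_{t_j}-\rho_{t_{j-1}}\rangle\Big].$$

Now refine the partition while keeping the $f_j$. Let the thresholds approximate, in $L^1(dt\,dy)$, the minimizer in Lemma 1(a). The right side tends to the sum in (6), so $F_0\le\mathcal J(\rho)$. ∎

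### The lower bound

**Proof of Proposition B:** *Smoothing the path.* Delaying a path by $h$, that is, replacing it by $\rho_{(t-h)_+}$, lowers $\mathcal J$ by at most $Ch$. This follows from Lemma 2, since the epoch is altered only on a set of times of measure $O(h)$. Averaging short delays against a smooth density and using concavity, we may restrict attention to a fixed path from $\rho_0$ that is smooth in time with values in $L^1$. Constants below may depend on this path.

Choose $\kappa_1<\kappa$, then $\delta\in(0,1)$ with $\kappa':=(1+2\delta)\kappa_1<\kappa$, then $\epsilon>0$, and then a box size $\ell\ge1/\epsilon$. Divide $[0,\tau]$ into finitely many intervals $I$, each within one epoch, on which $\rho_t$ and $\dot\rho_t$ stay within $\epsilon$ in $L^1$ of fixed values $\rho_I$ and $\nu_I$. Put $\mathcal A_I=\mathcal A(\rho_I,\nu_I)$. Using near-minimizers of (5) in (6) gives

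$$\mathcal J(\rho)\le\sum_I|I|\,\mathcal A_I+O(\epsilon).\tag{18}$$

On each $I$, let $\mathcal A_I'\ge\mathcal A_I$ be the infimum in (5) restricted to $|\nabla f|\le\kappa_1$. By (14), we can choose smooth $f$ and $\mu$, with $|\nabla f|\le\kappa_1$, such that
$$G(g):=\mathcal H(\mu,g)+\langle\mu,\rho_I\rangle-\langle g,\nu_I\rangle$$
satisfies

$$G(f)\le\mathcal A_I'+\epsilon,\qquad G(g)\ge\mathcal A'_I\ \text{ whenever }|\nabla g|\le\kappa_1.\tag{19}$$

*Reference configurations.* Divide each $I$ into window–block pairs, with pair $b$ ending at time $t_b$ and $t_0=0$. Give every site the average of $\rho_{t_b}$ over its cell. Traverse $\Lambda$ row by row along a nearest-neighbour path. Let $R_b$ consist of the sites at which the integer part of the running sum increases.

Then $|R_b|=m$, and the occupied fraction of each box is within $1/\ell$ of its average of $\rho_{t_b}$. For $|\nabla g|\le\kappa$ and $g(0)=0$, summation by parts gives $g[R_b]=nL\langle g,\rho_{t_b}\rangle+O(n)$.

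If $S$ has the same box counts as $R_{b-1}$, then $d(S,R_{b-1})\le C\ell n=o(Tn)$. Consequently, for large $L$ and all $|\nabla g|\le\kappa$,

$$g[R_b]-g[S]=T_bn\big(\langle g,\nu_I\rangle+O(\epsilon)\big),\qquad\mu(S)=n\big(\langle\mu,\rho_I\rangle+O(\epsilon)\big).\tag{20}$$

*Choosing a large minor.* With probability tending to one, the applications of Lemma 4 below hold in all blocks. Apply Lemma 4(b) to the projection supplied by Lemma 3(b) for the box counts of $R_{b-1}$. Its wedge product involves only configurations with those counts. Expanding in coordinates loses at most a factor $4^n$. We obtain $S_b$ with those counts, and $S_b'$, such that
$$\alpha_b(S_b,S_b')+f[S_b']-f[S_b]\ge T_bn\big(\mathcal V(\rho_I,f)-O(\epsilon)\big).$$

Define the affine functional
$$a(g)=\frac{\alpha_b(S_b,S_b')+g[S_b']-g[R_b]}{T_bn}.$$
Call $g$ regular if $|\nabla^2g|=O(L/\sqrt T)$. By (19), (20) and Lemmas 3(a) and 4(a),

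$$a(f)\ge G(f)-O(\epsilon),\qquad a(g)\le G(g)+O(\epsilon)\ \text{ for regular }g\text{ with }|\nabla g|\le\kappa'.\tag{21}$$

*Controlling where the neurons went.* By (21), $a$ is nearly tangent to $G$ at $f$. Let $g$ be regular with $|\nabla g|\le\kappa_1$, and put $f^\pm=f\pm\delta(g-f)$. Lemma 1(b) gives
$$G(f^+)+G(f^-)\le2G(f)+\delta\,\vartheta(\delta),$$
where $\vartheta(\delta)\to0$ as $\delta\to0$, independently of $f$, $g$ and $\mu$.

By (19), $G(f^+)\ge G(f)-\epsilon$. Together with (21), this yields
$$a(f^-)\le a(f)+\delta\,\vartheta(\delta)+O(\epsilon).$$
Since $a(f^-)=a(f)-\delta(a(g)-a(f))$, we conclude that

$$a(g)\ge\mathcal A_I-\vartheta(\delta)-O(\epsilon/\delta).\tag{22}$$

Take a $\kappa$-Lipschitz $\phi$ with $\phi(S_b')-\phi(R_b)=-\kappa d(S_b',R_b)$. Extend it to the continuous torus and mollify over $\sqrt T$ lattice spacings. This gives a regular $g$ with $|\nabla g|\le\kappa$, and changes that difference by $O(\sqrt T\,n)$.

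With $z=\kappa/\kappa_1$, we have $a(g)=z\,a(g/z)-(z-1)a(0)$, and $a(0)\le C$ by (21). Applying (22) to $g/z$ gives
$$\frac{\alpha_b(S_b,S_b')-\kappa d(S_b',R_b)}{T_bn}\ge\mathcal A_I-C\big(z-1+\vartheta(\delta)+\epsilon/\delta\big).$$

*Joining the blocks.* Choose $S_0'$ with $|\psi_0(S_0')|\ge2^{-n/2}$. By (A4), $d(S_0',R_0)=o(nL)$. Also $d(S'_{b-1},S_b)\le d(S'_{b-1},R_{b-1})+C\ell n$. Lemma 5 and (18) now give, with probability tending to one,
$$\frac{\log\|\psi_\tau\|}{nL}\ge\mathcal J(\rho)-C\big(z-1+\vartheta(\delta)+\epsilon/\delta\big).$$
Let $\epsilon\to0$, then $\delta\to0$, and then $\kappa_1\to\kappa$. ∎

## Appendix 6

### Long times

**Proof of Theorem 2:** A constant path has $\mathcal J\ge0$, so (a) follows from (15).

For (b), Lemma 1(a) gives $\mathcal V(\rho)\le\mathcal H(\mu^*,0)+\mu^*\beta$, with equality at $\rho^*$. Thus $\rho^*$ maximizes $\mathcal V$.

Let $\rho$ be an optimal path on $[0,\tau]$. Compare it with the path that jumps to $\rho^*$ just after $\tau_0$ and stays there. Any two profiles are within distance $\beta\sqrt D/2$, so (15) gives
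$$\int_{\tau_0}^\tau\mathcal V(\rho_t)\,dt\ge(\tau-\tau_0)\mathcal V(\rho^*)-\kappa\beta\sqrt D/2 .$$

Next fix $t\in(\tau_0,\tau)$. Insert a short pause of duration $h$ at $t$ and discard the last $h$ of the path. Optimality and (15) imply
$$h\,\mathcal V(\rho_t)\le\int_{\tau-h}^\tau\mathcal V(\rho_{t'})\,dt'.$$
The path is continuous at $\tau$ and $\mathcal V$ is upper semicontinuous, so $\mathcal V(\rho_t)\le\mathcal V(\sigma_\tau)$. This proves the inequality in (b). Uniform strict concavity gives convergence in $L^1$. ∎

### Weak changes in usage

**Proof of Theorem 3:** Let $V$ refer to the unperturbed covariance, and write $|\theta|_M^2=\theta^TM\theta$. From (3),
$$\lambda_\theta=\lambda_0-\tfrac12(\theta\cdot\nabla_k)^2\lambda_0+O(|\theta|^4).$$
Since $\mu$ is a regular value, $H$ is smooth near $(\mu,0)$. The coarea formula and the divergence theorem give $\partial_\mu^2H=\chi$ and $\nabla_\theta^2H=M$ there. By Lemma 1(a),

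$$V(\beta+z,\theta)=V_0+\mu z-\frac{z^2}{2\chi}+\frac12|\theta|_M^2+o(z^2+|\theta|^2),\tag{23}$$

where $V_0=V(\beta,0)$. The perturbation multiplies $V$ by $1+\varepsilon b$.

Approximate $b$ in $L^2$ by a trigonometric polynomial $\tilde b$ of mean zero, and regard both as zero before $\tau_0$. Solve
$$\dot\xi=-\operatorname{div}(M\nabla\varphi),\qquad\dot\varphi=\xi/\chi-\mu\tilde b,\qquad\xi_0=0,\quad\varphi_\tau=0 .$$
Each nonzero Fourier mode satisfies $\ddot\xi=v(q)^2(\xi-\chi\mu\tilde b)$, with $\xi_0=0$ and $\dot\xi_\tau=0$. Its final value is (10) with $\tilde b$ in place of $b$. Integrating $\frac d{dt}\langle\varphi,\xi\rangle$ over time gives

$$\iint\mu\tilde b\,\xi=\iint\big(\xi^2/\chi+|\nabla\varphi|_M^2\big).\tag{24}$$

Put $e=b-\tilde b$ and
$$E=\iint\Big(\frac{\xi^2}{2\chi}+\frac12|\nabla\varphi|_M^2+\mu e\xi\Big).$$

For a lower bound, use the path $\beta+\varepsilon\xi$. Integrating by parts in space, every sum in (6) is at least
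$$\iint\min_{|\theta|\le\kappa}\big[(1+\varepsilon b)V(\beta+\varepsilon\xi,\theta)-\varepsilon\,\theta\cdot M\nabla\varphi\big].$$
By convexity and $M>0$, the minimum is attained at $\theta=O(\varepsilon)$. Equations (23) and (24) give
$$F(\tau)\ge\tau V_0+\varepsilon^2E-o(\varepsilon^2).$$

For an upper bound, fix a smooth $g$ and a real $\delta$. Sample $f_t=\varepsilon(\varphi_t+\delta g)$ on finer and finer partitions in (6), and sum by parts. For an optimal path $\beta+z_t$, which has $\int z_t=0$, this gives
$$F(\tau)\le-\varepsilon\delta\langle g,\sigma_\tau-\beta\rangle+\iint\big[(1+\varepsilon b)V(\beta+z,\nabla f)+(\varepsilon\dot\varphi-\mu)z\big].$$
The integrand is concave in $z$, and by (23) its maximum is attained at $z=O(\varepsilon)$. That maximum is
$$(1+\varepsilon b)V_0+\frac{\varepsilon^2}{2}\Big[\chi(\xi/\chi+\mu e)^2+|\nabla\varphi+\delta\nabla g|_M^2\Big]+o(\varepsilon^2).$$

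Compare the two bounds, using $\iint\nabla g\cdot M\nabla\varphi=\langle g,\xi_\tau\rangle$. We obtain
$$\limsup_{\varepsilon\downarrow0}\ \delta\Big\langle g,\frac{\sigma_\tau-\beta}\varepsilon\Big\rangle\le\delta\langle g,\xi_\tau\rangle+C\delta^2+C\|e\|_2^2 .$$
Let $\tilde b\to b$, divide by $|\delta|$, and let $\delta\to0$ through both signs. This proves (10). ∎
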